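# The cost of tight upper bounds in risk-averse multi-stage stochastic programming with a margin function

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a $T$-stage stochastic linear program with bounded costs and a nested risk measure built from expectation and conditional value at risk (CVaR). We assume that a computable function matches the optimal recourse function at each stage up to an unknown constant and a bounded margin, and that the cost-to-go of a given policy has bounded conditional densities. With the other parameters fixed, we show that $\exp(O(\sqrt T\log^2T))$ subproblem solves yield, with high probability, an upper bound on the optimal value that exceeds the risk of the policy by at most $\varepsilon$. This count does not depend on the state dimension. The exponent is optimal up to the logarithmic factor: black-box procedures need $\exp(\Omega(\sqrt T))$ solves, and the randomized gap exponential time hypothesis excludes time $\exp(o(\sqrt T))$ for explicitly given programs. We also treat asset allocation with transaction costs, when returns are a log-normal market factor times a finitely supported vector and the weight on CVaR is bounded away from one. For fixed parameters and accuracy, we give a stopping test that solves polynomially many linear programs and, on acceptance, returns a policy with certified risk.

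**Keywords** Multi-stage stochastic programming · Conditional value at risk · Stochastic dual dynamic programming · Sample complexity

**Mathematics Subject Classification** 90C15 · 90C39 · 90C60

## 1 Introduction

We study how much sampling is needed to bound the optimal value of a multi-stage stochastic program from above under nested CVaR. Stochastic dual dynamic programming (SDDP) [18] supplies a policy and a lower bound. In a risk-neutral model, averaging the policy's cost over independent paths gives an upper bound that is as tight as the policy allows. Under nested CVaR, the paths would have to be drawn from a worst-case distribution, which depends on the unknown cost-to-go.

The literature offers four remedies. First, conditional sampling [25] and sparse sampling [17] use a number of scenarios exponential in $T$. Multilevel methods [24] improve the dependence on accuracy for fixed $T$. Second, inner approximation [19] and dual SDDP [3, 16] give deterministic bounds, with effort that grows quickly with the state dimension. Third, the single-path estimators of Kozmík and Morton [11] and Guigues et al. [8] are upper bounds in expectation, but they have a bias that further sampling does not remove. Fourth, one can sample from the worst-case distribution of the current cuts [4, 13]. This can err on the optimistic side, as Dias Garcia et al. [4] point out.

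The distinctive idea of Kozmík and Morton is to use side information. In their asset allocation model, wealth determines the recourse value up to a margin, which is the cost of replacing the whole portfolio. They use the margin to delete terms from their estimator. A gap of about 10% remains at 15 stages. They leave open the statistical properties of such estimators, their behavior in high dimension, and the question of which approximation functions are useful.

This article determines what a margin is worth. Let $z^*$ be the optimal value and $z^\pi$ the risk of a policy $\pi$. Suppose that costs are bounded, that the margin is $\delta$, and that the cost-to-go of $\pi$ has conditional densities at most $1/\sigma$. Theorem 1 gives an estimator with $z^*\le U\le z^\pi+\varepsilon$ with high probability. For fixed parameters it uses $\exp(O(\sqrt T\log^2T))$ subproblem solves in any dimension. To our knowledge, it is the first arbitrarily tight upper bound estimator for nested CVaR with a dimension-free cost that is subexponential in $T$.

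Theorem 2 gives matching lower bounds. Suppose the margin holds for the policy's own cost-to-go, the risk parameters are fixed with positive weight on CVaR, and $\sigma T\ge\delta+\varepsilon$. Then the number $N$ of black-box calls needed to evaluate the policy within $\varepsilon$ satisfies
$$
\ln N\approx\delta\sqrt{\frac{T}{\sigma(\delta+\varepsilon)}},
$$
up to polylogarithmic factors and additive terms. Theorem 3 shows that a log-normal market factor brings the cost down to a polynomial in the asset allocation model, for fixed parameters and sufficiently good cuts.

Our estimators nest risk-adjusted forward passes inside one another. Each pass is a step of policy iteration for the worst-case distribution. Its reading as a Newton step goes back to Puterman and Brumelle [20], and Ruszczyński [23] uses such steps to evaluate risk-averse policies. Kolodko and Schoenmakers [10] nest policy improvement steps in optimal stopping, and Leclère [12] analyzes risk-neutral SDDP through sums of Bellman residuals. Smoothness of the Bellman operator is exploited in [1, 6], and anti-concentration of action gaps in [7], with guarantees that depend on a discount factor. We also use the sampled-tree argument of Kearns et al. [9]. The principle that a crude approximation can be amplified to an accurate one is due to Sinclair and Jerrum [26] for counting problems, and Rohatgi et al. [22] apply it to sampling guided by value functions. Their recursions are linear, whereas ours is not.

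Section 2 states the model. Section 3 analyzes one forward pass, and Sect. 4 builds the estimator. Section 5 proves the lower bounds, Sect. 6 treats asset allocation, and Sect. 7 concludes.

## 2 Multi-stage risk-averse model

We use the model of [11, 25]. Let $T\ge2$. The data $\xi_t=(\mathbf c_t,\mathbf A_t,\mathbf B_t,\mathbf b_t)$ are stage-wise independent and can be sampled, and $\xi_1$ is deterministic. Let $\alpha>0$, $\lambda_t\in[0,1]$ and $\alpha_t\in[\alpha,1)$. By [21], the risk measure $\rho_t=(1-\lambda_t)\mathbf E+\lambda_t\mathrm{CVaR}_{\alpha_t}$ can be written as
$$
\rho_t[Z]=\min_u\{u+\mathbf E\,\ell_t(Z-u)\},\qquad \ell_t(a)=(1-\lambda_t)a+\frac{\lambda_t}{\alpha_t}[a]_+ .\tag{1}
$$
For every event $E$ of probability $\alpha_t$,
$$
\rho_t[Z]\ge\mathbf E\Big[\Big(1-\lambda_t+\frac{\lambda_t}{\alpha_t}\mathbf I_E\Big)Z\Big],\tag{2}
$$
with equality when $E$ is an upper tail of $Z$. The program is
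$$
z^*=\min_{\mathbf x_1}\mathbf c_1^\top\mathbf x_1+\rho_2\Big[\min_{\mathbf x_2}\mathbf c_2^\top\mathbf x_2+\cdots+\rho_T\big[\min_{\mathbf x_T}\mathbf c_T^\top\mathbf x_T\big]\Big],\tag{3}
$$
subject to $\mathbf A_t\mathbf x_t=\mathbf b_t-\mathbf B_t\mathbf x_{t-1}$ and $\mathbf x_t\ge0$. We assume relatively complete recourse. Outside Sect. 6 we also assume $|\mathbf c_t^\top\mathbf x_t|\le C$ for all feasible decisions.

Fix a feasible measurable policy $\pi$. A stage $t$ *node* $v$ is a history $(\xi_1,\dots,\xi_t)$, and the stage $T$ nodes are *leaves*. Let $c(v)$ be the stage cost of $\pi$ at $v$ and $V(v)$ its cost-to-go. Let $Q(v)$ be the optimal recourse value from the state that $\pi$ has reached. With $v'$ denoting a random descendant of $v$,
$$
V(v)=c(v)+\rho_{t+1}[V(v')],\qquad Q(v)\le c(v)+\rho_{t+1}[Q(v')].\tag{4}
$$
At leaves, $Q\le V=c$. At the root, $V=z^\pi$ and $Q=z^*$.

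**Assumption 1** We have a function $h$ and a number $\delta>0$ such that, at every stage, the values of $Q-h$ lie in an interval of length $\delta$.

The location of these intervals is unknown. The assumption implies that $Q<\mathrm{VaR}[Q]$ whenever $h<\mathrm{VaR}[h]-\delta$. It is thus a quantitative form of the margin assumption in [11].

*Example 1* Suppose that any outgoing state attainable at one stage $t$ node is attainable at every other. This happens in a bounded storage model with penalized shortage and spill variables. Then Assumption 1 holds with $h=0$ and $\delta=2C$, for every $T$.

**Assumption 2** For every non-leaf node $v$, the distribution of $V(v')$ has a density bounded by a known number $1/\sigma$.

A *call* at $v$ returns $c(v)$, $h(v)$ and the state passed to the next stage. For an SDDP policy, this takes one linear program. We measure effort in calls and assume exact real arithmetic.

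## 3 Risk-adjusted forward passes

Consider a finite tree with $T$ stages and leaf values $c$. Each non-leaf node $v$ has descendants $v1,\dots,vD$, where $D\ge2$, and a map $F_v:\mathbb R^D\to\mathbb R$. For a function $W$ on the nodes, let
$$\mathcal TW(v)=F_v(W(v1),\dots,W(vD)).$$

Let $s>0$. We call a map $F$ *$s$-regular* if for every $g$ there are weights $q_j=q_j(g)\ge0$ with $\sum_jq_j\le1$ such that, for all $d\in\mathbb R^D$ and both choices of sign,
$$
e^{\pm(F(g+d)-F(g))/s}\le1+\sum_jq_j\big(e^{\pm d_j/s}-1\big).\tag{5}
$$
Throughout this section every $F_v$ is $s$-regular. The plus sign in (5) shows that $F_v$ is nondecreasing and that $F_v(g+a\mathbf 1)\le F_v(g)+a$ for $a\ge0$.

For $\tau\ge0$, we call $W$ a *$\tau$-subsolution* if $W\le\mathcal TW+\tau$ at non-leaves and $W\le c$ at leaves. A *subsolution* has $\tau=0$, and a *supersolution* satisfies the reverse inequalities with $\tau=0$. Backward induction shows that a $\tau$-subsolution $W$ and a supersolution $\overline V$ satisfy
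$$
W\le\overline V+T\tau.\tag{6}
$$

Let $W$ be a $\tau$-subsolution equal to $c$ at the leaves, and let $r=\mathcal TW-W$. A forward pass moves from $v$ to $vj$ with probability $q_j$, computed from the values of $W$ at the descendants of $v$. It stops with the remaining probability, or on reaching a leaf. Let $R$ be the sum of $r+\tau$ over the non-leaf nodes visited. For $\Delta\ge0$, define
$$
S(v)=\mathbf E_v\,e^{-R/s},\qquad B=W+s\ln\big(1+(2e^{\Delta/s}-1)(1-S)\big).\tag{7}
$$
Finally, define $\phi(\Delta)$ by
$$
1-e^{-\phi(\Delta)/s}=\big(1-e^{-\Delta/s}\big)^2.
$$

**Lemma 1** *In this setting:*

(a) *$\min\{W+\Delta,\mathcal TB\}\le B$ at every non-leaf node.*

(b) *$B\le W-s\ln S+\phi(\Delta)\le W+\mathbf E R+\phi(\Delta)$.*

(c) *Every subsolution that is at most $W+\Delta$ is at most $B$.*

*Proof* Let $a=2e^{\Delta/s}-1$. Fix a non-leaf node $v$ and let $b=e^{-(r(v)+\tau)/s}\in(0,1]$. Conditioning on the first move gives
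$$
S(v)/b=1+\sum_jq_j(S(vj)-1).\tag{8}
$$
Let $y$ be the minimum in (a), and let $X=e^{(y-W(v))/s}$, so that $X\le(a+1)/2$. By (5) with $d=B-W$, and by (8),
$$
bX\le e^{(\mathcal TB(v)-\mathcal TW(v))/s}\le1+a\sum_jq_j(1-S(vj))=1+a-aS(v)/b .
$$
Multiply by $b$ and add the inequality $(1-b^2)X\le(1-b)(a+1)$. The result is $X\le1+a-aS(v)$, which is (a).

Maximizing a quadratic in $S$ gives
$$
S(1+a-aS)\le\frac{(1+a)^2}{4a}=e^{\phi(\Delta)/s}.\tag{9}
$$
This is the first inequality of (b), and the second is Jensen's inequality. Part (c) follows from (a) by backward induction, because $B=c$ at the leaves. $\square$

The function $\phi$ satisfies $\phi(0)=0$ and $\phi'=(2e^{\Delta/s}-2)/(2e^{\Delta/s}-1)\in[0,1]$. Its iterates satisfy $1-e^{-\phi^k(\Delta)/s}\le\exp(-2^ke^{-\Delta/s})$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we obtain
$$
\phi^k(\Delta)\le\varepsilon\quad\text{for}\quad k=k(\Delta,\varepsilon):=\Big\lceil\frac{\Delta}{s\ln2}+\log_2\ln\Big(3+\frac s\varepsilon\Big)\Big\rceil.\tag{10}
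$$
This number does not depend on $T$. Part (c) also applies to any subsolution, which is why a margin for $Q$ will suffice even when $\pi$ is a poor policy.

## 4 Tight upper bound estimation

CVaR is not regular, so we smooth it from above. Let $\ell_t^s$ and $\rho_t^s$ be given by (1), with $[a]_+$ replaced by the function $s\ln(1+e^{a/s})$ of [2]. We write $\hat\rho_t^s(g)$ for the value of $\rho^s_t$ under the uniform distribution on $g_1,\dots,g_D$.

We use the following fact twice. If $\chi'>0$ and $(\ln\chi')'\le1/s$, then integration gives, for $d$ of either sign,
$$
\chi(a+d)\le\chi(a)+s\chi'(a)(e^{d/s}-1).\tag{11}
$$

**Lemma 2** (a) *We have $0\le\rho_t^s[Z]-\rho_t[Z]\le s/\alpha$. If $Z$ has a density bounded by $1/\sigma$, the difference is at most $2s^2/(\alpha\sigma)$.*

(b) *Let $u$ attain the minimum in $\hat\rho_t^s(g)$, and let $q_j=(\ell_t^s)'(g_j-u)/D$. Then $\sum_jq_j=1$, and for all $d$,*
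$$
\sum_jq_jd_j\le\hat\rho_t^s(g+d)-\hat\rho_t^s(g)\le s\ln\sum_jq_je^{d_j/s}.\tag{12}
$$

*Proof* We have $0\le\ell_t^s(a)-\ell_t(a)\le(s/\alpha)e^{-|a|/s}$. Evaluating at the minimizer in (1) and integrating proves (a).

The identity $\sum_jq_j=1$ is the optimality condition for $u$. For any $u'$, convexity of $\ell_t^s$ gives
$$
u'+\frac1D\sum_j\ell_t^s(g_j+d_j-u')\ge u'+\frac1D\sum_j\ell_t^s(g_j-u)+\sum_jq_j(d_j+u-u').
$$
The right-hand side equals $\hat\rho_t^s(g)+\sum_jq_jd_j$, which proves the left inequality in (12). For the right inequality, let $m=s\ln\sum_jq_je^{d_j/s}$ and take $u'=u+m$. The function $\ell_t^s$ satisfies the hypothesis of (11), so
$$
\hat\rho_t^s(g+d)\le\hat\rho_t^s(g)+m+s\sum_jq_j\big(e^{(d_j-m)/s}-1\big)=\hat\rho_t^s(g)+m.\qquad\square
$$

Lemma 1 needs a subsolution to start from, and $h$ need not be one. We therefore begin with a short effective horizon and double it repeatedly. On a finite tree, let $\mathcal TW=c+\hat\rho^s_{t+1}(W)$ at stage $t$, and let
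$$
\mathcal T_\theta W=\theta h+(1-\theta)\mathcal TW,\qquad 0\le\theta\le1.
$$
By (12) and convexity of the exponential, $\mathcal T_\theta$ is $s$-regular with weights $(1-\theta)q_j$.

**Algorithm 1** Nested risk-adjusted forward passes

1. Let $W_0=h$ at non-leaves. Let $W_i=c$ at leaves for all $i$.
2. For $\theta=\frac12,\frac14,\dots,2^{-\lceil\log_2T\rceil},0$, perform a *phase* of $k+1$ rounds. A round defines $W_{i+1}(v)$ from $W_i$ as follows. Draw $M$ independent paths $v=v_0,v_1,\dots$ to the leaves, using the weights of Lemma 2 for $W_i$. Let $W_{i+1}(v)$ be the average over these paths of
$$
W_i(v)+\sum_{n:\,v_n\text{ not a leaf}}(1-\theta)^n\,(\mathcal T_\theta W_i-W_i)(v_n).
$$
3. Return $W_K$, where $K=(\lceil\log_2T\rceil+1)(k+1)$.

Each pair $(i,v)$ has its own independent random numbers. A value is computed only when requested, and it is then stored. One value of $W_{i+1}$ needs at most $MTD$ values of $W_i$, so one value of $W_K$ needs at most $(MTD)^K$ calls.

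**Proposition 1** *Let $\underline Q$ be a subsolution and $\overline V$ a supersolution for $\mathcal T$, with $\overline V-\underline Q\le H$. Suppose that at each stage the values of $\underline Q-h$ lie in an interval of length $\delta$. For $0<\varepsilon\le\delta$ and $\beta\in(0,1)$, set*
$$
k=k(4\delta,\varepsilon/2),\qquad\eta=\frac{\varepsilon}{6(k+1)T},\qquad M=\Big\lceil\frac{2T^2(H+7\delta)^2}{\eta^2}\ln\frac{2KD^T}{\beta}\Big\rceil.
$$
*Then, with probability at least $1-\beta$, we have $\underline Q-\varepsilon\le W_K\le\overline V+\varepsilon$ at every node.*

*Proof* Suppose we add a stage-dependent constant to $h$ and keep the same random numbers. By induction, all weights are unchanged, and each $W_i$ changes by a stage-dependent constant that is zero at stage $T$. When $\theta=0$, these constants telescope in step 2, so $W_K$ is unchanged. We may therefore assume $\underline Q-\delta\le h\le\underline Q$.

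Since $h\le\underline Q\le\overline V$, the function $\overline V$ is a supersolution for every $\mathcal T_\theta$. Let $Q_\theta=\underline Q-\delta$ for $\theta>0$, and let $Q_0=\underline Q$. Each $Q_\theta$ is a subsolution for $\mathcal T_\theta$.

*One round.* Let $W^\circ$ be the conditional expectation of $W_{i+1}$ given $W_i$. Conditioning on the first move and using the left inequality in (12),
$$
W^\circ(v)=\mathcal T_\theta W_i(v)+(1-\theta)\sum_jq_j\,(W^\circ-W_i)(vj)\le\mathcal T_\theta W^\circ(v).
$$
Thus $W^\circ$ is a subsolution for $\mathcal T_\theta$. Call the round *accurate* if $|W_{i+1}-W^\circ|\le\eta$ at every node. After an accurate round, $W_{i+1}$ is a $2\eta$-subsolution for $\mathcal T_\theta$, and $W_{i+1}\le\overline V+\eta$.

Suppose in addition that $W_i$ is a $\tau$-subsolution for $\mathcal T_\theta$ and that $Q_\theta\le W_i+\Delta$. The forward pass of Sect. 3 for $\mathcal T_\theta$ visits at most $\min\{T,1/\theta\}$ non-leaf nodes in expectation. Lemma 1(b,c) therefore gives
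$$
Q_\theta\le W_{i+1}+\phi(\Delta)+\tau\min\{T,1/\theta\}+\eta.\tag{13}
$$

*One phase.* Assume for now that all rounds are accurate. Let $\theta'$ be the parameter of the preceding phase, with $\theta'=1$ at the start. We claim that each phase begins with a $2\eta$-subsolution $W$ for $\mathcal T_{\theta'}$ such that $W\ge\underline Q-2\delta$. This holds for $W_0$.

Given the claim for one phase, we have $\mathcal TW\ge\underline Q-2\delta\ge h-2\delta$. Hence $W$ is a $\tau$-subsolution for $\mathcal T_\theta$ with $\tau=2\eta+2\delta(\theta'-\theta)$. The schedule ensures $(\theta'-\theta)\min\{T,1/\theta\}\le1$. By (13) with $\Delta=2\delta$, after the first round we may take $\Delta=4\delta+3T\eta$.

Each further round replaces $\Delta$ by $\phi(\Delta)+3T\eta$. Since $\phi$ is nondecreasing and 1-Lipschitz, we have $\Delta\le5\delta$ throughout, and the phase ends with
$$
\Delta\le\phi^k(4\delta)+3(k+1)T\eta\le\varepsilon\le\delta .
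$$
This proves the claim for the next phase. For $\theta=0$ it gives $W_K\ge\underline Q-\varepsilon$.

*Sampling error.* Suppose the rounds that produced $W_i$ were accurate. By the preceding bounds, both $W_i$ and $\mathcal T_\theta W_i$ lie between $\underline Q-6\delta$ and $\overline V+\delta$. Each path sum then has absolute value at most $T(H+7\delta)$. By Hoeffding's inequality, the next estimate at a given node errs by more than $\eta$ with conditional probability at most $\beta/(KD^T)$. There are $K$ rounds and fewer than $D^T$ nodes, so a union bound completes the proof. $\square$

We now return to model (3). For $\varepsilon>0$ and $\beta\in(0,1)$, let
$$
L=\ln\Big(\frac{T}{\alpha\beta}\cdot\frac{C+\delta+\sigma+\varepsilon}{\min\{\sigma,\varepsilon\}}\Big).
$$

**Theorem 1** (a) *Under Assumptions 1 and 2, there is an estimator $U$ that satisfies $z^*\le U\le z^\pi+\varepsilon$ with probability at least $1-\beta$ and uses $N$ calls, where*
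$$
\ln N=O\Big(L^2\,\delta\sqrt{\frac{T}{\alpha\sigma\varepsilon}}+L^3\Big).
$$
*If Assumption 2 fails, the same estimator still satisfies $z^*\le U$ with probability at least $1-\beta$.*

(b) *Suppose Assumption 2 holds, and Assumption 1 holds with $V$ in place of $Q$. Then we can ensure $z^\pi\le U\le z^\pi+\varepsilon$ with probability at least $1-\beta$ and*
$$
\ln N=O\Big(L^2\,\delta\sqrt{\frac{T}{\alpha\sigma(\delta+\varepsilon)}}+L^4\Big).
$$
*The implied constants are absolute.*

*Proof* (a) Set
$$
s=\sqrt{\frac{\alpha\sigma\varepsilon}{8T}},\qquad\eta_0=\frac{\varepsilon}{8T},\qquad a=\Big(\frac{2TC}{\alpha\eta_0}\Big)^2,\qquad D=\big\lceil(1+a)^2(T+\ln(8/\beta))^2\big\rceil .
$$
Starting at the root, give each non-leaf node $D$ independently sampled descendants. Nodes are generated only when Algorithm 1 requests them.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] says that the empirical distribution function of $D$ independent observations has uniform error greater than $x$ with probability at most $2e^{-2Dx^2}$. Apply it with $x=a^{-1/2}$ to $Q(v')$ and $V(v')$ at every non-leaf node. The total failure probability is at most $4D^Te^{-2D/a}$. This is at most $\beta/2$, because $\ln D\le\sqrt D$.

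Suppose no failure occurs. Both $Q$ and $V$ take values in $[-TC,TC]$, and $\ell_t^s$ is $(1/\alpha)$-Lipschitz. Integration by parts shows that, for both functions, the empirical and true values of $\rho_t^s$ differ by at most $\eta_0$. By (4) and Lemma 2(a),
$$
\underline Q=Q-(T-t)\eta_0\qquad\text{and}\qquad\overline V=V+(T-t)\Big(\eta_0+\frac{\varepsilon}{4T}\Big)
$$
are a subsolution and a supersolution on the sampled tree.

Apply Proposition 1 with margin $\delta'=\max\{\delta,s\}$, accuracy $\min\{\varepsilon/4,\delta'\}$, failure probability $\beta/2$, and $H=2TC+\varepsilon+Ts/\alpha$. It gives $Q-3\varepsilon/8\le W_K\le V+5\varepsilon/8$. Thus $U=W_K+3\varepsilon/8$ satisfies
$$
Q\le U\le V+\varepsilon\quad\text{at every node of the sampled tree.}\tag{14}
$$
We report $U$ at the root. Without Assumption 2, replace $\varepsilon/(4T)$ by $s/\alpha$ in $\overline V$. The same $H$ applies, so the left inequality in (14) persists.

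Finally, $\ln(MTD)=O(L)$, and (10) gives $K=O((\delta/s+L)\ln T)$. The bound on $N\le(MTD)^K$ follows.

(b) The proof of (a) applies with $V$ in place of $Q$, and this settles the case $\varepsilon\ge\delta$. Otherwise let $n=\lceil\log_2(\delta/\varepsilon)\rceil=O(L)$ and $\varepsilon_i=2^{-i}\delta$. Use one sampled tree, with $D$ chosen for accuracy $\varepsilon_n$.

Let $U_0=h$. For $i=1,\dots,n$, construct $U_i$ as in (a), with approximation function $U_{i-1}$, margin $2\varepsilon_i$ and accuracy $\varepsilon_i$. Allow failure probability $\beta/(2n)$ in each use of Proposition 1. By (14), each run supplies the margin required by the next.

The numbers of calls multiply. Hence
$$
\ln N=\sum_{i=1}^nO\Big(L^2\sqrt{\frac{T\varepsilon_i}{\alpha\sigma}}+L^3\Big)=O\Big(L^2\sqrt{\frac{T\delta}{\alpha\sigma}}+L^4\Big).\qquad\square
$$

The square root comes from a balance. Smoothing adds a bias of order $Ts^2$, and the depth of the nesting is of order $(\delta/s)\log T$. In part (a), Assumption 2 serves only to ensure $\rho_t^s[V]\le\rho_t[V]+\varepsilon/(4T)$ at every node. That part therefore also covers discrete distributions that satisfy this inequality.

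## 5 Limits on upper bound estimation

We now show that the square root is unavoidable. Fix $\lambda_t=\lambda\in(0,1]$ and $\alpha_t=\alpha\in(0,1)$. The idea is that outcomes near the value at risk can be exchanged in the tail at very little loss. Over $T$ stages, such exchanges let the worst-case distribution write about $\sqrt T$ bits of its choice into the state.

Let $\gamma\in(0,1)$ and $n\ge1$. Let $P:\{-1,1\}^n\to[0,1]$ be a sum of positive parts of affine functions. Put
$$
m=\lceil A(1+\sigma n/\delta)\rceil,\qquad p=\frac{2\alpha}{\lambda^2\gamma m},\qquad J=\Big\lfloor\frac{2\varepsilon}{\gamma\delta}\Big\rfloor+1 .
$$
Here $A=A(\lambda,\alpha,\gamma)\ge1$ is chosen so large that
$$
p\le\min\{\alpha,1-\alpha\},\qquad nm\,\frac{\lambda\sigma p^2}{\alpha}=\frac{4\alpha\sigma n}{\lambda^3\gamma^2m}\le\gamma\delta.\tag{15}
$$

At each stage $t\ge2$ we observe $Z_t$, uniform on $[0,1]$, and an independent uniform sign $\varsigma_t$. We pay $2\sigma Z_t$, and we take $h=2\sigma Z_t$. Let
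$$
Y_t=\varsigma_t\,\mathbf I\big[\,|Z_t-(1-\alpha)|\le p\,\big].
$$
Assume $Jnm\le T-1$. Divide the first $Jnm$ random stages into $J$ cycles, each made of $n$ blocks of $m$ stages. Within a cycle, let $y_i$ be the sign of the sum of the $Y_t$ in block $i$, with zero counted as positive. At the last stage of the cycle we also pay $\delta P(y)$.

This is an instance of (3) with $O(T)$ state variables. Represent the running sum of each block by a unit vector in $\mathbb R^{2m+1}$. Adding $Y_t$ multiplies that vector by a random shift matrix, and the vectors are reset in each cycle. Each $y_i$ is linear in the state. A variable $g\le1$ with unit cost $\delta$ is constrained by $g\ge P(y)$, using one auxiliary variable for each positive part. We may take $C=2\sigma+\delta$. The policy $g=P(y)$ is optimal, so $V=Q$.

**Lemma 3** *This instance satisfies Assumptions 1 and 2. Let $z_0$ be its optimal value when $P=0$. For every $\omega\in\{-1,1\}^n$ there is a distribution of $y$ with $\mathbf P_\omega[y_i\ne\omega_i]\le\gamma$ for all $i$, such that*
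$$
J\delta\big(\mathbf E_\omega P(y)-\gamma\big)\le z^*-z_0\le J\delta\max P.\tag{16}
$$

*Proof* Replacing the charge $\delta P(y)$ of the current cycle by $0$ and by $\delta$ bounds $V-h$ from below and above. The two bounds depend only on the stage and differ by $\delta$. This gives Assumption 1. Monotonicity similarly gives the right inequality in (16).

Given $v$, we have $V(v')=2\sigma Z_t+a(Y_t)$ for some function $a$. The event $Y_t=0$ contributes density at most $1/(2\sigma)$, and each of the events $Y_t=\pm1$ contributes at most $1/(4\sigma)$. This gives Assumption 2.

At each stage of block $i$, apply (2) with
$$
E=\{Z_t>1-\alpha+p\}\cup\{Y_t=\omega_i\},
$$
which has probability $\alpha$. After the last cycle, use $E=\{Z_t>1-\alpha\}$. By backward induction, $z^*$ is at least the expected total cost under the resulting product distribution.

Within a block, $\mathbf E[Z_t\mathbf I_E]$ falls short of $\mathbf E[Z_t\mathbf I[Z_t>1-\alpha]]$ by $p^2/2$. The new expectation of $2\sigma Z_t$ is therefore $\rho_t[2\sigma Z_t]-\lambda\sigma p^2/\alpha$. By (15), these losses total at most $\gamma\delta$ per cycle. This proves the left inequality in (16).

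Under the new distribution, the variables $\omega_iY_t$ in block $i$ are independent. They have mean $p\lambda/\alpha$ and second moment at most $2p/\alpha$. Chebyshev's inequality gives $\mathbf P_\omega[y_i\ne\omega_i]\le2\alpha/(mp\lambda^2)=\gamma$. $\square$

A *black-box procedure* knows the family of instances and may make calls at any histories it chooses, adaptively and at random. It learns which instance it faces only through the answers.

For procedures that can read the constraints, we use the gap exponential time hypothesis (Gap-ETH) [5, 14] in its randomized form. It asserts that there are $\gamma_0,c_1>0$ with the following property. No bounded-error algorithm running in time $O(2^{c_1n})$ distinguishes satisfiable 3-CNF formulas in $n$ variables from those in which every assignment satisfies at most a fraction $1-\gamma_0$ of the clauses.

**Theorem 2** (a) *There is $c_0=c_0(\lambda,\alpha)>0$ such that the following holds whenever*
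$$
n=\Big\lfloor c_0\min\Big\{\delta\sqrt{\frac{T}{\sigma(\delta+\varepsilon)}},\ \frac{\delta T}{\delta+\varepsilon}\Big\}\Big\rfloor\ge1.\tag{17}
$$
*There is a family of instances of (3), with optimal policies and satisfying Assumptions 1 and 2, on which every black-box procedure that achieves $|U-z^*|\le\varepsilon$ with probability $2/3$ needs at least $e^{n/8}/3$ calls in the worst case.*

(b) *Fix rational values of $\lambda,\alpha,\delta,\sigma,\varepsilon$, and assume randomized Gap-ETH. No algorithm achieves this accuracy and probability on all explicitly given instances satisfying the two assumptions in time $e^{o(\sqrt T)}$ times a polynomial in the input size.*

*Proof* (a) Take $\gamma=1/6$. We have $J\le2(\delta+\varepsilon)/(\gamma\delta)$ and $m\le2A(1+\sigma n/\delta)$. Hence
$$
Jnm\le(4A/\gamma)(c_0+c_0^2)\,T\le T-1
$$
when $c_0$ is small enough.

The family consists of the instance with $P=0$ and the instances with $P_\omega(y)=[2\omega^\top y/n-1]_+$ for $\omega\in\{-1,1\}^n$. Since $\mathbf E_\omega P_\omega\ge1-4\gamma$, Lemma 3 gives $z^*-z_0\ge J\delta\gamma>2\varepsilon$ for every $\omega$.

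Run a procedure that makes at most $N$ calls on the instance with $P=0$, and draw $\omega$ independently and uniformly. A call would be answered differently under $P_\omega$ only if it ends a cycle with $\omega^\top y>n/2$. By Hoeffding's inequality, this has probability at most $e^{-n/8}$. So the runs on the two instances agree with probability at least $1-Ne^{-n/8}$.

The event $|U-z_0|\le\varepsilon$ must have probability at least $2/3$ when $P=0$, and at most $1/3$ under every $P_\omega$. Thus $Ne^{-n/8}\ge1/3$.

(b) Given a 3-CNF formula in $n$ variables, let $P(y)$ be the fraction of clauses that $y$ satisfies. The indicator that three coordinates equal given signs $a_1,a_2,a_3$ is $[(a_1y_{i_1}+a_2y_{i_2}+a_3y_{i_3}-1)/2]_+$, and shorter patterns are similar. Summing over the satisfying patterns of each clause puts $P$ in the required form.

Take $\gamma=\gamma_0/3$, which we may assume rational, and $T=Jnm+1=O(n^2)$. The instance can be written down in polynomial time. If $\omega$ satisfies the formula, each clause has a literal that remains true with probability at least $1-\gamma$ under $\mathbf P_\omega$. Then (16) gives $z^*-z_0\ge J\delta(1-2\gamma)$. In the other case, (16) gives $z^*-z_0\le J\delta(1-3\gamma)$.

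These bounds differ by more than $2\varepsilon$, and $z_0$ is explicit. The algorithm would therefore distinguish the two cases in time $e^{o(n)}$, contrary to Gap-ETH. $\square$

When $\sigma T\ge\delta+\varepsilon$, the first term in (17) is the smaller one. Up to logarithms in the exponent, Theorem 2 then matches Theorem 1(b) for every $\varepsilon$. It matches Theorem 1(a) when $\varepsilon/\delta$ is bounded below.

Both assumptions matter. If $\sigma=1/T$ and $\delta=\varepsilon=1$, or if $\delta=T$ and $\sigma=\varepsilon=1$, then (17) forces $e^{\Omega(T)}$ calls.

## 6 Asset allocation with transaction costs

In the asset allocation model of [11], the returns themselves smooth CVaR, so that $s$ need not shrink with $T$. Stage 1 allocates one unit of wealth. At stage $t\ge2$ the holdings are $\mathbf y_t=\mathbf p_t\circ\mathbf x_{t-1}$, where $\mathbf p_t$ is the vector of gross returns. The stage cost is $-\mathbf 1^\top\mathbf x_t$, and $\mathbf x_t$ is chosen from
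$$
X(\mathbf y_t)=\{\mathbf x\ge0:\ \mathbf 1^\top\mathbf x+f\|\mathbf x-\mathbf y_t\|_1\le\mathbf 1^\top\mathbf y_t\},\qquad0\le f<1.
$$
We charge the fee on the value traded, as described in the text of [11]. The constraints displayed there use $\mathbf x_{t-1}$ in place of $\mathbf y_t$ inside the norm.

We assume $\mathbf p_t=e^{\nu Z_t}\tilde{\mathbf p}_t$, where $\nu>0$ and $Z_t$ is standard normal. The vector $\tilde{\mathbf p}_t$ is independent of $Z_t$ and uniform on $D\ge2$ positive vectors. Both factors are observed. A log-normal vector with nonsingular log-covariance $\Sigma$ has such a market factor, with $\nu^2=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Our model keeps this factor continuous and discretizes the rest. We also assume $\lambda_t\le\bar\lambda<1$.

Let $\mathcal C_{t+1}$ be the maximum of finitely many linear cuts, with $\mathcal C_{T+1}=0$. Define
$$
\hat Q_t(\mathbf y)=\min_{\mathbf x\in X(\mathbf y)}\{-\mathbf 1^\top\mathbf x+\mathcal C_{t+1}(\mathbf x)\},
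$$
with the minimum taken over the simplex at stage 1. We assume the usual validity condition
$$
\mathcal C_{t+1}(\mathbf x)\le\rho_{t+1}[\hat Q_{t+1}(\mathbf p_{t+1}\circ\mathbf x)]\quad\text{for all }\mathbf x\ge0\text{ and }t<T,\tag{18}
$$
which SDDP backward passes preserve. The policy $\pi$ solves these subproblems at unit wealth and rescales the solution. Both $\hat Q$ and $V$ are then positively homogeneous, and they are negative at nonzero holdings.

By homogeneity, it suffices to consider the finite tree of histories with all $Z_t=0$. Let $\mathbf y(v)$ and $\mathbf x(v)$ be the holdings and decision of $\pi$, and let $w(v)=\mathbf 1^\top\mathbf x(v)>0$. We work with
$$
\mathsf V=-\ln(-V),\qquad W_0=-\ln(-\hat Q).
$$
The leaf values are $-\ln w(v)$. With $I$ uniform on $\{1,\dots,D\}$, the map at a stage $t$ node is
$$
F_v(g)=-\ln\big(w(v)-\rho_{t+1}[-e^{\nu Z-g_I}]\big).
$$
Then $\mathsf V=\mathcal T\mathsf V$, and $W_0$ is a subsolution by (18). With $\Phi$ denoting the standard normal distribution function, let
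$$
\kappa=\max_t\sup_z\frac{\lambda_t\Phi'(z)}{\alpha_t(1-\lambda_t)+\lambda_t\Phi(z)}\le\frac{1}{\alpha(1-\bar\lambda)},\qquad s=\frac1{\max\{1,\kappa/\nu\}}.
$$

**Lemma 4** *Every $F_v$ is $s$-regular.*

*Proof* Let $v$ be a stage $t-1$ node. Put $\Theta(g)=\rho_t[-e^{\nu Z-g_I}]<0$ and $\Psi=-\ln(-\Theta)$, so that $\Psi(g+a\mathbf 1)=\Psi(g)+a$.

Fix $g$. Choose $a_0$ so that $E=\{g_I-\nu Z>a_0\}$ has probability $\alpha_t$. Let $u=-e^{-a_0}$ and $\chi(a)=u+\mathbf E\,\ell_t(-e^{\nu Z-a}-u)$. By (1), $\Theta(g')\le D^{-1}\sum_j\chi(g'_j)$ for all $g'$, with equality at $g$. A Gaussian integral gives
$$
\chi'(a)=e^{\nu^2/2-a}\Big[1-\lambda_t+\frac{\lambda_t}{\alpha_t}\Phi\Big(\frac{a-a_0}{\nu}-\nu\Big)\Big].
$$
Hence $(\ln\chi')'\le1/s$. Let $q_j=\chi'(g_j)/(D|\Theta(g)|)$. The equality case of (2) shows that $\sum_jq_j=1$.

Write $x=\Psi(g+d)-\Psi(g)$. Applying (2) at $g+d$ with the same event $E$ gives $e^{-x}\le\sum_jq_je^{-d_j}$. Since $s\le1$, Jensen's inequality gives $e^{-x/s}\le\sum_jq_je^{-d_j/s}$.

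Next let $m=s\ln\sum_jq_je^{d_j/s}$. By (11),
$$
\Theta(g+d-m\mathbf 1)\le\Theta(g)+s|\Theta(g)|\sum_jq_j\big(e^{(d_j-m)/s}-1\big)=\Theta(g).
$$
Thus $x\le m$, and $\Psi$ is $s$-regular.

Finally, the increment of $F_v$ is $y=-\ln(1-\mu+\mu e^{-x})$, where $\mu=|\Theta(g)|/(w(v)+|\Theta(g)|)$. Convexity of $z\mapsto z^{1/s}$ gives $e^{-y/s}\le1-\mu+\mu e^{-x/s}$. Also $y\le\mu x$, so $e^{y/s}\le1-\mu+\mu e^{x/s}$. Therefore (5) holds with weights $\mu q_j$. $\square$

We use the rebalancing argument of [11] as an action available to the investor. Let
$$
h(v)=-\ln\mathbf 1^\top\mathbf y(v),\qquad\delta_0=\ln\frac{1+f}{1-f}.
$$
If $\mathbf 1^\top\mathbf y=1$, $\mathbf x\ge0$ and $\mathbf 1^\top\mathbf x\le1$, the triangle inequality shows that $e^{-\delta_0}\mathbf x\in X(\mathbf y)$. So for nodes $v,\bar v$ of the same stage $t\ge2$, the decision $e^{h(\bar v)-h(v)-\delta_0}\mathbf x(\bar v)$ is feasible at $v$. We call it a *restart at $\bar v$*. Feasibility of the restart in the opposite direction gives
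$$
h(v)-h(\bar v)\le W_0(v)-W_0(\bar v)+\delta_0.\tag{19}
$$

Choose one node $v_t$ at each stage, for instance along an SDDP forward path. Choose an accuracy $\varepsilon\in(0,1]$, a coarse tolerance $G\ge\varepsilon$, and $\beta\in(0,1)$. Set
$$
\Delta_0=2\delta_0+G,\qquad\Delta_i=\phi^i(\Delta_0),\qquad K=k(\Delta_0,\varepsilon/4),
$$
$$
\zeta=\frac{\varepsilon e^{-\Delta_0/s}}{28KT},\qquad\tau_i=7is\zeta,\qquad M=\Big\lceil\zeta^{-4}\ln\frac{2KD^T}{\beta}\Big\rceil.
$$

**Algorithm 2** Stopping test and certified policy

1. For $i=0,\dots,K-1$, let $\hat S_i(v)$ be the average of $\min\{1,e^{-R/s}\}$ over $M$ forward passes from $v$ for $(W_i,\tau_i)$. Define $\hat B_i$ by (7), using $W_i$, $\Delta_i$ and $\hat S_i$. Keep the leaf values, and at non-leaves set
$$
W_{i+1}=W_i-s\ln(\hat S_i+\zeta)+6s\zeta .
$$
2. Let $\hat B=W_0$ at leaves. For $t=T-1,\dots,2$, let $u_t=\mathcal T\hat B(v_t)$, and at stage $t$ define
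$$
\Gamma(v)=h(v)-h(v_t)+\delta_0+u_t,\qquad\hat B=\min\{\Gamma,\hat B_0,\dots,\hat B_{K-1}\}.
$$
3. Accept if $u_t\le W_0(v_t)+G$ for $t=2,\dots,T-1$. Return $U=-e^{-u_1-2T\zeta}$, where $u_1=\mathcal T\hat B(v_1)$.
4. Return the following policy $\pi'$. It keeps a current node $v$ such that the actual holdings are a multiple of $\mathbf y(v)$, and it scales decisions by that multiple. It follows $\pi$, unless $2\le t<T$ and $\Gamma(v)<\mathcal T\hat B(v)$. In that case it restarts at $v_t$, which becomes its current node.

As before, values are computed on request and stored. The risk $z^{\pi'}$ is taken with the algorithm's random numbers held fixed.

**Theorem 3** *In the model of this section, Algorithm 2 solves at most $TD(MTD)^K$ linear programs, and so does each decision of $\pi'$. With probability at least $1-\beta$, both of the following hold.*

(a) *If the algorithm accepts, then $z^*\le z^{\pi'}\le U\le z^\pi+\varepsilon|z^\pi|$.*

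(b) *The algorithm accepts if $\hat Q(v_t)/V(v_t)\le e^{G-\varepsilon}$ for $t=2,\dots,T-1$.*

*For fixed $\alpha,\bar\lambda,\nu,f,G$ and $\varepsilon$, the number of linear programs is polynomial in $T$, $D$ and $\ln(1/\beta)$. It does not depend on the number of assets.*

*Proof* The count is obtained as for Algorithm 1, since computing $W_K(v)$ also produces every $\hat B_i(v)$. For fixed parameters, $K$ is bounded and $M$ is polynomial.

*The rounds.* Suppose $W_i$ is a $\tau_i$-subsolution, and let $S_i$ and $B_i$ be the exact quantities in (7). By Hoeffding's inequality and a union bound, $|\hat S_i-S_i|\le\zeta^2$ at all nodes, except with conditional probability $\beta/K$. Assume this bound holds.

Let $\tilde S=(S_i+\zeta)/(1+\zeta)$ and $\tilde W=W_i-s\ln\tilde S$. The minus sign in (5), together with (8), gives
$$
e^{-(\mathcal T\tilde W-\mathcal TW_i)/s}\le\frac{S_i/b+\zeta}{1+\zeta}\le\frac{\tilde S}{b}.
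$$
This says that $\tilde W$ is a $\tau_i$-subsolution. Also $|\ln(\hat S_i+\zeta)-\ln(S_i+\zeta)|\le\zeta$, so $0\le W_{i+1}-\tilde W\le7s\zeta$. Hence $W_{i+1}$ is a $\tau_{i+1}$-subsolution. By induction, these conclusions hold for all $i$ with probability at least $1-\beta$, and we work on that event.

Let $a=2e^{\Delta_i/s}-1$. By (9), and since $1+a\le4e^{\Delta_{i+1}/s}$,
$$
(1+a-aS_i)(\hat S_i+\zeta)\le e^{\Delta_{i+1}/s}(1+4\zeta+4\zeta^2)\le e^{\Delta_{i+1}/s+6\zeta}.
$$
Taking logarithms gives the first inequality below, and the second follows directly from (7):
$$
B_i\le W_{i+1}+\Delta_{i+1},\qquad|\hat B_i-B_i|\le sa\zeta^2\le\zeta.\tag{20}
$$

*Tightness.* We have $\Delta_K\le\varepsilon/4$, and (6) gives $W_K\le\mathsf V+T\tau_K\le\mathsf V+\varepsilon/4$. By (20), $\hat B\le\mathsf V+\varepsilon/2+\zeta$. Therefore
$$
u_t+2T\zeta\le\mathsf V(v_t)+\varepsilon\quad\text{for every }t<T.
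$$
Since $\mathsf V-W_0=\ln(\hat Q/V)$, this proves (b). For $t=1$ it gives $U\le e^{-\varepsilon}z^\pi\le z^\pi+\varepsilon|z^\pi|$.

*Validity.* Suppose the algorithm accepts. Then (19) gives $\Gamma\le W_0+\Delta_0$. Let $B=\min\{\Gamma,B_0,\dots,B_{K-1}\}$, with $B=W_0$ at leaves.

At a node of stage $2\le t<T$, let $y=\min\{\Gamma,\mathcal TB\}$, so that $y\le W_0+\Delta_0$. If $y\le W_i+\Delta_i$, then Lemma 1(a) and (20) give
$$
y\le\min\{W_i+\Delta_i,\mathcal TB_i\}\le B_i\le W_{i+1}+\Delta_{i+1}.
$$
Induction on $i$ yields $y\le B$. Since $|\hat B-B|\le\zeta$, we obtain
$$
\min\{\Gamma,\mathcal T\hat B\}\le\hat B+2\zeta.\tag{21}
$$

Let $\mathsf V'$ be the cost-to-go of $\pi'$ on the logarithmic scale. Where $\pi'$ follows $\pi$, we have $\mathsf V'(v)=\mathcal T\mathsf V'(v)$. Where it restarts, homogeneity and stage-wise independence give
$$
\mathsf V'(v)=h(v)-h(v_t)+\delta_0+\mathcal T\mathsf V'(v_t).
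$$
The policy selects the smaller term in (21). Backward induction therefore gives $\mathsf V'\le\hat B+2(T-t)\zeta$ at stages $t\ge2$. At the root, $\mathsf V'\le u_1+2T\zeta$, which is $z^{\pi'}\le U$. Finally, $z^*\le z^{\pi'}$ because $\pi'$ is feasible. $\square$

For illustration, take $\lambda_t=0.5$ and $\alpha_t=0.05$, so that $\kappa\approx1.18$. With $\nu=0.04$, $f=0.3\%$, $G=0.01$ and $\varepsilon=0.001$, the nesting depth is $K=4$ for every horizon and every number of assets.

## 7 Conclusion

With bounded costs and conditional densities, a fixed margin lowers the cost of a tight upper bound for nested CVaR from $e^{\Omega(T)}$ calls to $\exp(T^{1/2+o(1)})$. No black-box procedure improves the power of $T$. With a log-normal market factor and good cuts, asset allocation with transaction costs admits a polynomial stopping test for fixed parameters, together with a certified policy.

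Three matters remain open. The upper and lower exponents differ by a factor $\log^2T$. The bound in Theorem 1(a), like the bounds proved under the margin assumption in [11], lies above the optimal value but need not lie above the risk of the given policy. It would be useful to extend the restart construction of Sect. 6 to that generality. Lastly, our sample sizes come from worst-case union bounds and are far too large for direct use, and we have not tested how the nested passes perform with small samples.
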